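\documentclass[11pt]{article}
\usepackage{times,amsthm,amsfonts,amsmath,amssymb,enumitem}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\E}{{\bf E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\normal}{\mathcal{N}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cM}{\mathcal{M}}

\newtheorem{theorem}{Theorem}
\newtheorem{question}{Question}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{The Sharp Threshold for Robust Covariance Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
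We consider the task of distinguishing the standard Gaussian on $\R^d$ from a distribution $(1-\eps)\normal(0,\Sigma)+\eps B$, where $B$ is arbitrary and $\|\Sigma-I\|_F\ge\gamma$. Diakonikolas and Kane proved that $\Omega(d^2)$ samples are needed when $\eps$ is a small constant and $\gamma=1/2$, with an unspecified dependence on $\eps$.

We determine the smallest detectable $\gamma$ within a factor $1+o(1)$, as $d\to\infty$ and $\eps\to0$ at arbitrary relative speeds, for every sample size $d\ll n\ll d^2/\eps^2$. In particular, when $d\ge\eps^{-3}$ and $\eps\sqrt{\log(1/\eps)}\ll\gamma\le1$, the sample complexity is
$$(8+o(1))\,d^2\eps^3\log(1/\eps)/\gamma^4 .$$
Below this threshold no tester is asymptotically better than a coin toss, and above it the error vanishes. We also find a phase transition at $\gamma=2\eps\sqrt{\log(1/\eps)}$, below which the sample complexity exceeds the displayed expression by a power of $1/\eps$.
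\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

Two lines of research lead to the question studied here.

\paragraph{Covariance Testing}
Given $n$ samples from $\normal(0,\Sigma)$ on $\R^d$, one wants to decide whether $\Sigma=I$ or $\|\Sigma-I\|_F\ge\gamma$. Building on~\cite{CZZ10}, Cai and Ma~\cite{CM13} analyzed a $U$-statistic that succeeds for $\gamma$ of order $\sqrt{d/n}$. They computed its limiting power and showed that this order is optimal when $d=O(n)$. Finer optimality results appear in~\cite{BZ14} for smoothness classes and in~\cite{HPT26} for dense alternatives. All of these works assume uncorrupted data.

\paragraph{Robust Testing}
In Huber's model~\cite{Huber64}, each sample is replaced with probability $\eps$ by an \emph{outlier} drawn from an unknown distribution $B$. The other samples are \emph{inliers}. Diakonikolas, Kane and Stewart~\cite{DKS17} discovered that a constant $\eps$ raises the cost of Gaussian mean testing from order $\sqrt d$ to order $d$. Diakonikolas and Kane~\cite{DK21} proved the analogue for covariances: for small constant $\eps$, it takes $\Omega(d^2)$ samples to distinguish
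\begin{equation}\label{eq:problem}
\normal(0,I)\qquad\text{from}\qquad(1-\eps)\normal(0,\Sigma)+\eps B,\quad\|\Sigma-I\|_F\ge\gamma,
\end{equation}
when $\gamma=1/2$. Later work has concentrated on the mean. Canonne, Hopkins, Li, Liu and Narayanan~\cite{CHLLN23} determined the complexity of testing for a mean of norm $\alpha$ against oblivious adversaries up to logarithmic factors, and proved an $\tilde\Omega(d\eps^3/\alpha^4)$ lower bound in Huber's model. Sparse versions are treated in~\cite{GC22}. The mean analogue of~\eqref{eq:problem} underlies the lower bounds for adaptive confidence sets in~\cite{DGKL26}.

\paragraph{This Work}
The bound of~\cite{DK21} gives the right power of $d$ for constant $\eps$ and $\gamma$. It does not say how the cost depends on these parameters, how it returns to order $d$ as $\eps$ shrinks, or whether the error falls gradually or abruptly with $n$.

\begin{question}
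What is the exact asymptotic sample complexity of problem~\eqref{eq:problem}?
\end{question}

\subsection{Our Results and Techniques}

Fix $\delta\in(0,1/2)$ and let $z=\Phi^{-1}(1-\delta)$, where $\Phi$ is the standard normal distribution function. Let $\gamma^*=\gamma^*(n,d,\eps)$ be the infimum of the $\gamma$ for which some tester solves~\eqref{eq:problem} from $n$ samples with both error probabilities at most $\delta$. Put
$$D=\frac{d(d+1)}2,\qquad k=\eps n,\qquad \Lambda=\log\frac1{\eps(1+k/D)},\qquad\psi(x)=x-\log(1+x),$$
and define $r,\rho>0$ by
\begin{equation}\label{eq:rho}
\psi(r)=2k\Lambda/D,\qquad\rho^2=2\eps Dr/n .
\end{equation}

\begin{theorem}\label{thm:main}
Along any sequence with $d\to\infty$, $\eps\to0$, $n/d\to\infty$ and $n\eps^2/d^2\to0$,
$$\gamma^*=(1+o(1))\left(2\sqrt{zd/n}+\rho\right).$$
\end{theorem}

The first term is the separation needed by the Cai--Ma test on clean data, and contamination adds exactly $\rho$ to it. We have $\rho\sim(8d^2\eps^3\log(1/\eps)/n)^{1/4}$ when $r\to0$, and $\rho\sim2\eps\sqrt\Lambda$ when $r\to\infty$. In high dimension the theorem takes the following form.

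\begin{corollary}\label{cor:main}
Let $\eps\to0$, $d\ge\eps^{-3}$ and $\gamma\le1$, and suppose that $\gamma/(2\eps\sqrt{\log(1/\eps)})\to c$. For every fixed $\delta$, the sample complexity of~\eqref{eq:problem} is
\begin{enumerate}[label=(\alph*),nosep]
\item $(8+o(1))\,d^2\eps^3\log(1/\eps)/\gamma^4$ if $c=\infty$;
\item $(r_c+o(1))\,d^2\eps/\gamma^2$ if $1<c<\infty$, where $\log(1+r_c)/r_c=1-c^{-2}$;
\item $d^2\eps^{-2+c^2+o(1)}$ if $0<c<1$.
\end{enumerate}
\end{corollary}

Thus the $\Omega(d^2)$ of~\cite{DK21} is $(128+o(1))\,\eps^3\log(1/\eps)\,d^2$. These expressions do not involve $\delta$, so the optimal error drops from $1/2$ to $0$ at the threshold.

\paragraph{Proof Overview and Comparison to Prior Work}
As in~\cite{DK21}, the adversary uses the outliers to cancel the second moments of the inliers. We show that it can cancel Frobenius norm $\rho$ without being noticed, and no more. The Cai--Ma statistic sees what remains, which explains the sum in Theorem~\ref{thm:main}.

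For bounded $r$, the tester scans over candidate sets of outliers. Naming the set costs $k\Lambda$ in log-likelihood, and the correct set yields evidence $D\psi(r)/2$. Equating the two gives~\eqref{eq:rho}. A scan paired with a truncated second moment lower bound is the method of Butucea and Ingster~\cite{BI13} for submatrix detection; see also~\cite{AV14,BMVVX18}. Here the statistic must work against every $B$ without losing a constant factor. We use a plug-in likelihood ratio martingale, in the spirit of~\cite{RS74}, with spectrally clipped estimates. When $r\to\infty$, the tester instead examines the tails of quadratic forms, where a $\sqrt{2\log}$ threshold arises as in sparse mixture detection~\cite{DJ04}.

For the lower bound we start from the two-Gaussian mixture and the determinant formula of~\cite{DK21}. To reach the sharp constant, we must control the likelihood of all large subsets of the outliers at once. We therefore generate the outliers by a random triangular autoregression, for which this likelihood is an explicit product. When $r\to\infty$, we use non-Gaussian outliers supported on a spherical cap. Their analysis is a matrix counterpart of the hidden-direction bounds in~\cite{DKS17,DGKL26}.

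\section{Proof of Main Result}

\subsection{Notation and Basic Facts}

We write $G=\normal(0,I)$ and $\ip A{A'}=\tr(A^TA')$. For brevity, $|A|$ is the Frobenius (or Euclidean) norm and $\|A\|$ is the spectral norm. The norm of $L^2(G)$ is $\|\cdot\|_G$. ``With high probability'' means with probability $1-o(1)$.

Fix a sequence as in Theorem~\ref{thm:main}, so that $\Lambda\to\infty$ and $\eps\le e^{-\Lambda}$, and fix $\eta\in(0,1/10)$. Implied constants may depend on the sequence, $\eta$ and $\delta$. It suffices to prove each bound along some subsequence of any given subsequence. We therefore pass to subsequences freely, and assume that $r$ and $\rho/\sqrt{d/n}$ converge in $[0,\infty]$.

Let $\phi(x)=(xx^T-I)/\sqrt2$, a vector in the $D$-dimensional space of symmetric matrices, and let $K(x,y)=\ip{\phi(x)}{\phi(y)}$. For a distribution $P$, let $\cM_P=\E_P[\phi\otimes\phi]$ and $F(P)=|\cM_P|$. Thus $F(P)^2=\E K(x,y)^2$ for independent $x,y\sim P$. For an alternative $P=(1-\eps)\normal(0,\Sigma)+\eps B$ we write
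$$\mu=(\Sigma-I)/\sqrt2,\qquad b=\E_B\phi,\qquad\nu=\E_P\phi=(1-\eps)\mu+\eps b .$$

\begin{fact}\label{fact:gauss}
\begin{enumerate}[label=(\alph*),nosep]
\item Under $\normal(0,\Sigma)$, $\phi$ has mean $\mu$ and covariance operator $A\mapsto\Sigma A\Sigma$. Hence $F(\normal(0,\Sigma))\lesssim d+|\mu|^2$.
\item For symmetric $A$ with $\|A\|\le1/2$,
$$c(A):=\log\E_Ge^{\ip A\phi}=\tfrac12\tr\,\psi(-\sqrt2A)=(1+O(\|A\|))|A|^2/2 .$$
\item {\rm(\cite{DK21})} Let $f_A$ be the density of $\normal(0,I+A)$ with respect to $G$. If $\|A\|,\|A'\|<1$, then $\E_G[f_Af_{A'}]=\det(I-AA')^{-1/2}$.
\end{enumerate}
\end{fact}

We also use the following standard inequalities; see~\cite{Ledoux01,BLM13,Tropp15}.

\begin{fact}\label{fact:conc}
\begin{enumerate}[label=(\alph*),nosep]
\item Let $W\sim\normal(0,\tau I)$ be conditioned on a convex set on which $g$ is $\lambda$-Lipschitz. Then $g(W)$ has variance proxy $\tau\lambda^2$, meaning that $\E e^{t(g-\E g)}\le e^{t^2\tau\lambda^2/2}$ for all $t$. The same holds for the uniform measures on $S^{p-1}$ and $SO(p)$, with $\tau=O(1/p)$.
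\item (Bernstein) If $h\ge0$ and $\Pr(h>y)\le\alpha e^{-ty}$ for all $y\ge0$, then the average of $n$ independent copies of $h$ is at most $\E h+O(\sqrt{\alpha s/n}+s/n)/t$, except with probability $e^{-s}$.
\item (Matrix Bernstein) If $A_1,\dots,A_j$ are i.i.d.\ centered symmetric $d\times d$ matrices with $\|A_1\|\le a$ and $\|\E A_1^2\|\le v$, then $\|\sum A_i\|=O(\sqrt{jvs}+as)$, except with probability $2de^{-s}$.
\item (Hypercontractivity) A polynomial $q$ of degree at most $4$ in Gaussian variables satisfies $\E q^4\lesssim(\E q^2)^2$.
\end{enumerate}
\end{fact}

Let $m_*=\sqrt{Dr/k}$, so that $\rho=\sqrt2\,\eps m_*$. This will be the largest value of $|b|$ that can go unnoticed. Note that $m_*^2=2\Lambda r/\psi(r)\ge2\Lambda$.

\begin{lemma}\label{lem:param}
Suppose that $\rho\gtrsim\sqrt{d/n}$.
\begin{enumerate}[label=(\alph*),nosep]
\item If $r\to\infty$, then $m_*^2\sim2\Lambda$, $D=o(k\Lambda)$ and $\Lambda=O(\log d)$.
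\item If $r=O(1)$, then $\Lambda=\log(1/\eps)-o(1)=O(\log d)$, $Dr^2\asymp k\Lambda$, $m_*^4\asymp D\Lambda/k$ and $n=O(d^3)$. Eventually $k\ge d^{0.6}$ and $m_*^2\le d^{3/4}$.
\end{enumerate}
\end{lemma}
\begin{proof}
In (a), the first two claims follow from $\psi(r)\sim r$. The third follows from $d\lesssim n\eps^2\Lambda\le D\Lambda e^{-\Lambda}$.

In (b), $\psi(r)\asymp r^2$ and $k=o(D)$, which give the expressions for $\Lambda$, $Dr^2$ and $m_*^4$. The hypothesis says that $\eps dr\gtrsim1$. Hence $\eps\gtrsim1/d$, $n=O(d^3)$ and $k\Lambda\gtrsim\eps^{-2}$. Since $k\ge\eps d$, we get $k^3\Lambda\gtrsim d^2$, and the last two bounds follow.
\end{proof}

If $x_1,\dots,x_N$ are i.i.d.\ from $P$ and $|a_{ij}|\le1$, then centering $\phi$ shows that
\begin{equation}\label{eq:var}
\Var\sum_{i<j}a_{ij}K(x_i,x_j)\lesssim N^3|\E_P\phi|^2F(P)+N^2F(P)^2 .
\end{equation}
The Cai--Ma statistic is $T=\frac2{nd}\sum_{i<j\le n}K(x_i,x_j)$. Under $G$ it converges in law to $\normal(0,1)$ whenever $n,d\to\infty$~\cite[Proposition 2]{CM13}. We extend this to contaminated data.

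\begin{lemma}\label{lem:clt}
If $|\mu|+\eps|b|=O(\sqrt{d/n})$ and $\eps F(B)=o(d)$, then $T-n|\nu|^2/d\Rightarrow\normal(0,1)$.
\end{lemma}
\begin{proof}
Draw $g_i\sim G$ and let $x_i=\Sigma^{1/2}g_i$ for the inliers. Write $\phi(x_i)=\phi(g_i)+\nu+\xi_i$. The $\xi_i$ are centered, with covariance $\Xi\preceq O(|\mu|^2+\eps)\,\mathrm{Id}+2\eps\cM_B$, so $|\Xi|=o(d)$. The sum $\sum_{i<j}K(x_i,x_j)$ equals $\sum_{i<j}K(g_i,g_j)+\binom n2|\nu|^2$ plus
$$(n-1)\sum_i\ip\nu{\phi(g_i)+\xi_i}+\sum_{i\ne j}\ip{\phi(g_i)}{\xi_j}+\sum_{i<j}\ip{\xi_i}{\xi_j}.$$
These three sums are centered. Up to constants, their variances are at most $n^3|\nu|^2(1+|\Xi|)$, $n^2\sqrt D\,|\Xi|$ and $n^2|\Xi|^2$. Each is $o(n^2d^2)$.
\end{proof}

\subsection{The Upper Bound}

In this subsection we assume that $\rho\gtrsim\sqrt{d/n}$. We first define two families of statistics.

For a symmetric $u$ with $|u|\le1$, let $h_{u,t}=(\ip u\phi-t)_+$ and $H(u,t)=\frac1n\sum_ih_{u,t}(x_i)-\E_Gh_{u,t}$. Let $\mathcal U_0$ be a $(1/\Lambda)$-net in $\{|u|=1,\ \mathrm{rank}(u)\le\Lambda^6\}$, and let $\mathcal U_1$ be an $\eta$-net in $\{|u|\le1,\ \|u\|\le\Lambda^{-3}\}$. By the usual volume bounds, their sizes can be taken to be $e^{O(d\Lambda^7)}$ and $e^{O(D)}$.

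Next let $m=(1+\eta)m_*$, $\tau=m^2/D$, $\lambda_j=\tau/(1+j\tau)$ and $k'=\lfloor k-k^{2/3}\rfloor$. Given a subsequence $y_1,\dots,y_{k'}$ of the samples and $\kappa>0$, put $V_j=\sum_{i\le j}\phi(y_i)$ and $Y_j=\kappa\lambda_jV_j$. Let $Z_j$ be the point of $\{\|Z\|\le1/\Lambda\}$ nearest to $Y_j$. The \emph{score} of the subsequence is
$$\sum_{j<k'}\big(\ip{Z_j}{\phi(y_{j+1})}-c(Z_j)\big).$$

\begin{definition}[The Tester]
Reject the hypothesis $G$ if any of the following holds.
\begin{enumerate}[nosep]
\item Some sample has $|x_i|^2>d+4\sqrt{d\log n}+4\log n$.
\item $\binom n2^{-1}\sum_{i<j}K(x_i,x_j)^2>(1+n^{-1/4})D$.
\item (Used if $m_*\le\Lambda^3$.) $H(u,\Lambda^{1/4})>\eps$ for some $u\in\mathcal U_0$.
\item (Used if $r\to\infty$.) $H(u,(1+\eta)\sqrt{2\Lambda})>\eta\eps m_*$ for some $u\in\mathcal U_1$.
\item (Used if $r=O(1)$.) Some subsequence has score above $(1+\eta)k\Lambda$ for some $\kappa=m^2/J$ with $J\in\{1,\dots,2D\}$.
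\item $T>(1+\eta)z$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:null}
Under $G$, the tester rejects with probability $1-\Phi((1+\eta)z)+o(1)$.
\end{lemma}
\begin{proof}
We show that each of Steps 1--5 rejects with probability $o(1)$. For Step 1 this is the chi-squared tail bound. The statistic of Step 2 has mean $D$ and, by hypercontractivity, variance $O(D^2/n)$.

For Step 3, let $t=\Lambda^{1/4}$. Fact~\ref{fact:gauss}(b) gives $\Pr(h_{u,t}>y)\lesssim e^{-(t+y)/2}$. Also $d/n\lesssim\eps^2m_*^2\le\eps^2\Lambda^6$. By Bernstein's inequality, with high probability
$$\max_{u\in\mathcal U_0}H(u,t)\lesssim\eps\Lambda^7e^{-t/4}+\eps^2\Lambda^{13}=o(\eps).$$

For Step 4, let $t=(1+\eta)\sqrt{2\Lambda}$. Then $\Pr(h_{u,t}>y)\le e^{c(tu)-t^2-ty}\le e^{-\Lambda-ty}$. With high probability,
$$\max_{u\in\mathcal U_1}H(u,t)\lesssim\big(\sqrt{e^{-\Lambda}D/n}+D/n\big)/t\lesssim\eps(1+D/k)/t=o(\eps m_*).$$

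For Step 5, the exponential of each score has mean $1$, because $Z_j$ depends only on $y_1,\dots,y_j$. There are $2D\binom n{k'}\le e^{(1+o(1))k\Lambda}$ scores, so Markov's inequality suffices.
\end{proof}

Now fix a sequence of alternatives with
\begin{equation}\label{eq:far}
|\mu|\ge(1+5\eta)\big(\sqrt{2zd/n}+\eps m_*\big),
\end{equation}
and \emph{suppose that the tester accepts them with probability at least $\delta$}. We will reach a contradiction.

Move to the origin any mass of $B$ that would trigger Step 1. This cannot decrease the acceptance probability. On the support of $B$ we then have $|\phi|^2\le\bar D$, where $\bar D\lesssim d^2+\log^2n=o(nd)$. If $r=O(1)$, then $n=O(d^3)$ and $\bar D\sim D$.

\begin{lemma}\label{lem:F}
We have $\eps F(B)=O(d)$. If $|\mu|\to0$, then $\eps F(B)=o(d)$. In all cases $\eps F(B)=o(n|\mu|^2)$.
\end{lemma}
\begin{proof}
Let $F=\eps F(B)$ and suppose that $F\gtrsim d$. The pairs of outliers contribute to Step 2 a $U$-statistic with mean $F^2$. Its kernel lies in $[0,\bar D^2]$, and has conditional mean at most $\bar DF$ given one argument. Its variance is therefore $O(\bar DF^3/n+\bar D^2F^2/n^2)=o(F^4)$. Since Step 2 accepts with probability at least $\delta$, we get $F=O(d)$.

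If $|\mu|\to0$, the pairs of inliers contribute at least $(1-o_P(1))D$, by Fact~\ref{fact:gauss}(a) and hypercontractivity. So $F\gtrsim d$ is impossible in this case. The last claim follows because $n|\mu|^2\gtrsim d$ always, and $n|\mu|^2\gg d$ if $|\mu|\gtrsim1$.
\end{proof}

The next lemma limits how much the outliers can cancel.

\begin{lemma}\label{lem:b}
We have $\eps|b|\le(1+4\eta)\eps m_*+o(|\mu|)$.
\end{lemma}
\begin{proof}
Otherwise, along a subsequence, $|b|\ge(1+4\eta)m_*$ and $|\mu|\lesssim\eps|b|$. We show that one of Steps 3--5 then rejects with high probability.

\emph{The tail statistics.} Let $h=h_{u,t}$ be a function from Step 3 or 4. The tail bounds above give $\|h\|_G=o(1)$. We have
$$\E_{\normal(0,\Sigma)}h\ge\E_Gh-O(|\mu|)\|h\|_G .$$
For $|\mu|\le1/4$ this follows from Cauchy--Schwarz and Fact~\ref{fact:gauss}(c), and otherwise from $h\ge0$. Also $\E_Bh\ge\ip ub-t$ and $\E_Ph^2\le\|\cM_P\|\lesssim1+|\mu|^2+\eps F(B)=o(n|\mu|^2)$. Hence, for any deterministic choice of $u$,
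\begin{equation}\label{eq:tail}
H(u,t)\ge\eps\big(\ip ub-t-o_P(|b|)\big).
\end{equation}

\emph{Large eigenvalues of $b$.} If $m_*\le\Lambda^3$, let $b_1$ be the part of the spectral decomposition of $b$ with eigenvalues exceeding $|b|/\Lambda^3$ in absolute value. Its rank is at most $\Lambda^6$. If $|b_1|\gtrsim|b|$, then~\eqref{eq:tail}, with $u\in\mathcal U_0$ nearest to $b_1/|b_1|$, shows that Step 3 rejects. So $|b_1|=o(|b|)$. If $m_*>\Lambda^3$, let $b_1=0$. In both cases $b_2=b-b_1$ satisfies $\|b_2\|\le|b|^2/\Lambda^3$.

\emph{The case $r\to\infty$.} Here $m_*\le\Lambda^3$, so some $u\in\mathcal U_1$ is within $\eta$ of $b_2/|b|$. Then $\ip ub\ge(1-\eta-o(1))|b|$. Since $(1-\eta)(1+4\eta)-(1+\eta)>\eta$, Step 4 rejects by~\eqref{eq:tail}.

\emph{The case $r=O(1)$.} With high probability there are at least $k'$ outliers. Let $y_1,\dots,y_{k'}$ be the first $k'$ of them, which are i.i.d.\ from $B$. Take $\kappa=m^2/\lceil|b|^2\rceil\le1$. Then $\kappa|b|^2\sim m^2$ and $\kappa\tau k|b|^2\asymp\Lambda$, and Lemma~\ref{lem:F} gives $F(B)=o(k|b|^2)$. Put
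$$\mathcal I=m^2\sum_{j<k'}j\lambda_j\sim D\psi(k\tau)\asymp k\Lambda .$$
Both $\sum_j\ip{Y_j}{\phi(y_{j+1})}$ and the off-diagonal part of $\sum_j|Y_j|^2$ are sums of the $K(y_i,y_l)$ with weights $O(\kappa\tau)$. By~\eqref{eq:var}, they are within $o_P(k\Lambda)$ of their means. Using $\lambda_j(D+jm^2)=m^2$, we obtain
$$\sum_j\ip{Y_j}{\phi(y_{j+1})}=\mathcal I+o_P(\mathcal I),\qquad\sum_j|Y_j|^2\le\sum_j\lambda_j^2(j\bar D+j^2m^2)+o_P(\mathcal I)=\mathcal I+o_P(\mathcal I).$$
As $|Z_j|\le|Y_j|$, Fact~\ref{fact:gauss}(b) gives $\sum_jc(Z_j)\le\mathcal I/2+o_P(\mathcal I)$.

It remains to replace $Y_j$ by $Z_j$ in the first sum. Under $B$ we have $\|\phi\|\lesssim d$ and $\|\E(\phi-b)^2\|\lesssim d\|\E yy^T\|\lesssim d|b|$. By matrix Bernstein, with high probability for all $j$,
$$\kappa\tau\|V_j-jb\|\lesssim\kappa\tau\big(\sqrt{kd|b|\log d}+d\log d\big)=o(1/\Lambda).$$
Here we used $\kappa\sqrt{|b|}\le\sqrt m\lesssim d^{3/16}$, $\tau\sqrt k\asymp\sqrt{\Lambda/D}$ and $\tau d\lesssim d^{-1/4}$. Also $\kappa\tau k\|b_2\|\lesssim\Lambda^{-2}$. So on the event $\mathcal G_j=\{\kappa\tau\|V_j-jb\|\le1/(2\Lambda)\}$ we have $\|Y_j-\kappa j\lambda_jb_1\|\le1/\Lambda$, and therefore
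$$|Y_j-Z_j|\le\kappa\tau k|b_1|=o(\Lambda/|b|).$$
Given the past, the terms $\one_{\mathcal G_j}\ip{Y_j-Z_j}{\phi(y_{j+1})}$ have means summing to $o(k\Lambda)$, and variances summing to at most $kF(B)\Lambda^2/|b|^2=o(k^2\Lambda^2)$. Their sum is thus $o_P(\mathcal I)$.

The score is therefore at least $(1-o_P(1))\frac D2\psi((1+\eta)^2r)$. By convexity of $\psi$, this is at least $(1-o_P(1))(1+\eta)^2k\Lambda$, so Step 5 rejects.
\end{proof}

\begin{proposition}\label{prop:upper}
If $\rho\gtrsim\sqrt{d/n}$, then eventually $\gamma^*\le(1+5\eta)(2\sqrt{zd/n}+\rho)$.
\end{proposition}
\begin{proof}
Lemma~\ref{lem:null} bounds the error under $G$. For the alternatives fixed above, \eqref{eq:far} and Lemma~\ref{lem:b} give $|\nu|\asymp|\mu|$ and $n|\nu|^2/d\ge2(1+4\eta)z$.

If $|\mu|\gg\sqrt{d/n}$, then $F(P)\lesssim d+|\mu|^2=o(n|\nu|^2)$, and $T\to\infty$ in probability by~\eqref{eq:var}. If $|\mu|=O(\sqrt{d/n})$, then Lemmas~\ref{lem:clt} and~\ref{lem:F} show that Step 6 rejects with probability at least $\Phi((1+7\eta)z)-o(1)$. Either conclusion contradicts acceptance with probability $\delta$.
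\end{proof}

\subsection{A Criterion for the Lower Bound}

Set $\sigma=0$ if $\rho\gg\sqrt{d/n}$, and $\sigma=2z(1-\eta)^2$ otherwise. An \emph{ensemble} is a random alternative. Draw one alternative from it, then draw $n$ samples, and let $L$ be the density of the result with respect to $G^n$.

\begin{definition}
An ensemble is \emph{hard} if the following hold.
\begin{enumerate}[label=(H\arabic*),nosep]
\item With high probability, $\|\Sigma-I\|_F\ge(1-2\eta)(2\sqrt{zd/n}+\rho)$.
\item If $\sigma>0$, then $T\Rightarrow\normal(\sigma,1)$ under the ensemble.
\item There is $0\le\tilde L\le L$ with $\E_G\tilde L\to1$ and $\limsup\E_G\tilde L^2\le e^{\sigma^2}$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:hard}
If a hard ensemble exists, then eventually $\gamma^*\ge(1-2\eta)(2\sqrt{zd/n}+\rho)$.
\end{lemma}
\begin{proof}
Let $g_C(t)=\min(C,e^{\sigma t-\sigma^2/2})$ and $\xi\sim\normal(0,1)$. Then
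$$\limsup\E_G(\tilde L-g_C(T))^2\le e^{\sigma^2}-2\E g_C(\xi+\sigma)+\E g_C(\xi)^2,$$
which tends to $0$ as $C\to\infty$. Hence $L\Rightarrow e^{\sigma\xi-\sigma^2/2}$ under $G$. The two errors of any tester against the ensemble sum to at least $\E_G\min(1,L)\to2\Phi(-\sigma/2)>2\delta$. Now apply (H1).
\end{proof}

Both of our constructions use the following observation.

\begin{fact}\label{fact:trace}
If $M,M'$ are i.i.d.\ bounded symmetric matrices and $q=\sum_iq_i$, then $\big|\E\prod_i\tr((MM')^{q_i})\big|\le\E\ip M{M'}^q$.
\end{fact}
\begin{proof}
The right side is the squared norm of the tensor $\E M^{\otimes q}$. The expectation on the left is the inner product of this tensor with a copy whose $2q$ indices have been permuted.
\end{proof}

\subsection{The Triangular Ensemble}

In this subsection $\rho\gtrsim\sqrt{d/n}$ and $r=O(1)$. We now set $m=(1-\eta)m_*$, $\tau=m^2/D$ and $\omega=d\tau$. By Lemma~\ref{lem:param}, $\omega^2\asymp\Lambda/k$ and $1/d\le\omega\lesssim d^{-1/4}$.

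Let $W$ be strictly lower triangular with i.i.d.\ $\normal(0,\tau)$ entries. Given $W$, generate a vector $x$ coordinate by coordinate from independent standard normals $g_j$:
\begin{equation}\label{eq:ar}
x_j=\sum_{l<j}W_{jl}x_l+\sqrt{1-(j-1)\tau}\;g_j .
\end{equation}
Then $x\sim\normal(0,I+M)$, where $I+M=(I-W)^{-1}\mathrm{diag}(1-(j-1)\tau)(I-W)^{-T}$.

\begin{definition}[Triangular Ensemble]
Let $\Pi$ be the law of $W$ conditioned on the convex set $\mathcal K=\{\|W\|\le3\sqrt\omega\}$. Define $a\asymp\eps$ by $((1-\eps)a-\eps)m=\sqrt{\sigma d/n}$. Draw $W\sim\Pi$ and return
$$(1-\eps)\normal(0,I-aM)+\eps\,\normal(0,I+M).$$
\end{definition}

\begin{lemma}\label{lem:M}
We have $\Pr(W\notin\mathcal K)\le e^{-d/2}$ and $|\E_\Pi M|\le e^{-\Omega(d)}$. On $\mathcal K$, the map $W\mapsto M$ is $O(1)$-Lipschitz, $\|M\|\lesssim\sqrt\omega$ and $\|M-W-W^T\|\lesssim\omega$. Moreover, $|M|=(1+o_P(1))\sqrt2\,m$.
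\end{lemma}
\begin{proof}
Comparison with a full Gaussian matrix, by Jensen's inequality, gives $\E\|W\|\le2\sqrt\omega$. Concentration then gives the first claim. The claims on $\mathcal K$ follow from the Neumann series for $(I-W)^{-1}$. They imply the last claim, because $|W|=(1+o_P(1))m$ and $\omega\sqrt d=o(m)$.

For unconditioned $W$, the coordinate $x_j$ given the earlier ones is centered normal with variance $1+\tau\sum_{l<j}(x_l^2-1)$. By induction, $\E xx^T=I$ and $\E x_j^4\le7$. Hence $\E M=0$ and $\E|M|^2=O(d^2)$, and Cauchy--Schwarz bounds $|\E_\Pi M|$.
\end{proof}

From now on $x_1,\dots,x_n$ denote the samples, and $S$ is the set of indices of the outliers. For $R\subseteq[n]$, let $L_R=\E_W\prod_{i\in R}f_M(x_i)$, where $W$ is \emph{not} conditioned. Given a constant $\theta>0$, let $\mathcal E_S$ be the event that $|S|\le k+k^{2/3}$ and
$$\log L_R\le(1-\eta)|R|\Lambda\quad\text{for all }R\subseteq S\text{ with }|R|\ge\theta k .$$
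The sharp constant enters through the next lemma.

\begin{lemma}\label{lem:typical}
For each fixed $\theta>0$, the event $\mathcal E_S$ holds with high probability under the ensemble.
\end{lemma}
\begin{proof}
Fix $S$ with $|S|\le k+k^{2/3}$. The event involves only the outliers, so at a cost $o(1)$ we may generate them from an unconditioned $W$. Let $R\subseteq S$ have size $\ell\ge\theta k$. Since $\tau\ell=(1-\eta)^2r\ell/k\le r$, convexity gives $\frac D2\psi(\tau\ell)\le(1-\eta)^2\ell\Lambda$. So it suffices to show that, uniformly in $R$,
\begin{equation}\label{eq:LR}
\log L_R\le\tfrac D2\psi(\tau\ell)+o(k\Lambda).
\end{equation}

Form the $\ell\times d$ matrix with rows $x_i$, $i\in R$. For $0\le j<d$, let $X_j$ consist of its first $j$ columns, and let $H_j=X_jX_j^T-jI$. By~\eqref{eq:ar}, column $j+1$ has law $\normal(0,I+\tau H_j)$ given $X_j$. Writing this column as $(I+\tau H_j)^{1/2}\xi_j$, with $\xi_j$ standard normal given $X_j$, we get
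\begin{equation}\label{eq:chain}
\log L_R=\frac12\sum_j\tr\,\psi(\tau H_j)+\frac\tau2\sum_j\big(\xi_j^TH_j\xi_j-\tr H_j\big).
\end{equation}

We claim that with high probability, for all $R$ and $j$,
\begin{equation}\label{eq:H}
\|H_j\|\lesssim k+d,\qquad\tr H_j=o(kd),\qquad|H_j|\le\ell\sqrt j+o(k\sqrt d).
\end{equation}
Let $\Sigma_j$ be the leading $j\times j$ block of $I+M$. Under $\Pi$, its trace has variance proxy $O(\omega)$. We may therefore condition on a $W\in\mathcal K$ with $|\tr\Sigma_j-j|\le1$ for all $j$. The rows are now i.i.d.\ $\normal(0,I+M)$. With high probability, the matrix of all outliers has norm at most $2(\sqrt k+\sqrt d)$, and the first $j$ entries of every row have squared norm $j+o(d)$. This gives the first two bounds.

For the third, note that
$$\E|H_j|^2=\ell(\ell+1)|\Sigma_j|^2+\ell(\tr\Sigma_j-j)^2\le(1+o(1))\ell^2j+\ell .$$
Cap the singular values of $X_j$ at $2(\sqrt k+\sqrt d)$. This changes nothing on the event just described. It never increases $|H_j|$, and it makes $|H_j|$ an $O(\sqrt{k+d})$-Lipschitz function of $X_j$. The capped quantity exceeds its mean by $O(\sqrt{k(k+d)})=o(k\sqrt d)$, except with probability $e^{-2k}$. A union bound over at most $d2^{|S|}$ pairs $(R,j)$ proves~\eqref{eq:H}.

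We next show that~\eqref{eq:H} implies
\begin{equation}\label{eq:psi}
\tr\,\psi(\tau H_j)\le j\psi(\tau\ell)+o(dr^2).
\end{equation}
All eigenvalues of $\tau H_j$ are at least $-\omega$, and $\psi(x)\le(1+o(1))x^2/2$ for $x\ge-\omega$. This proves~\eqref{eq:psi} if $r\to0$. If $r\asymp1$, then $\ell\gg d$, and $\ell-j$ eigenvalues equal $-\tau j$. They contribute $O(k\omega^2)=O(\Lambda)$ to the left side of~\eqref{eq:psi}. By~\eqref{eq:H}, the other $j$ eigenvalues $t_i$ satisfy $\sum t_i=j\tau\ell+o(d)$ and $\sum t_i^2\le j(\tau\ell)^2+o(d)$. Hence $\sum(t_i-\tau\ell)^2=o(d)$, and~\eqref{eq:psi} follows because $\psi$ is $1$-Lipschitz on $[-1/2,\infty)$. Summing over $j$ bounds the first term of~\eqref{eq:chain} by the right side of~\eqref{eq:LR}.

The second term of~\eqref{eq:chain} is a martingale in the columns. Stop it just before the first $j$ at which~\eqref{eq:H} fails for this $R$. Up to that time, $\|\tau H_j\|=O(1)$ and $\sum_j|\tau H_j|^2=O(k\Lambda)$. By Fact~\ref{fact:gauss}(b), the moment generating function of the stopped martingale at $\Lambda^{-1/2}$ is $e^{O(k)}$. So it is at most $O(k\sqrt\Lambda)$, except with probability $e^{-2k}$. A union bound over $R$ proves~\eqref{eq:LR}.
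\end{proof}

\begin{proposition}\label{prop:tri}
The triangular ensemble is hard.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:M}, $a|M|=(1+o_P(1))\sqrt2(\eps m+\sqrt{\sigma d/n})$, which gives (H1). Also $n|\nu|^2/d\to\sigma$ in probability and $F(B)=O(d)$, so Lemma~\ref{lem:clt} gives (H2).

For (H3), let $s_i=1$ for $i\in S$ and $s_i=-a$ otherwise, and put
$$\tilde L=\E_{S,\,W\sim\Pi}\Big[\one_{\mathcal E_S}\prod_if_{s_iM}(x_i)\Big].$$
Lemma~\ref{lem:typical} gives $\E_G\tilde L\to1$. Expand $\E_G\tilde L^2$ using an independent copy $(S',W')$. Only pairs with $|S|,|S'|\le2k$ contribute. Let $\ell=|S\cap S'|$, $u=\sum_is_is_i'$ and $v=\sum_i(s_is_i')^2$. For contributing pairs, both $u$ and $v$ equal $\ell+O(\eps k)$. If we drop the indicators, the integral over the samples is
$$J=\prod_i\det(I-s_is_i'MM')^{-1/2}=\exp\Big(\frac u2\ip M{M'}+Q\Big),\qquad Q=\sum_{q\ge2}\frac{\sum_i(s_is_i')^q}{2q}\tr((MM')^q).$$

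Fix $S$ and $S'$. On $\mathcal K\times\mathcal K$, the function $\ip M{M'}$ is $O(\sqrt{d\omega})$-Lipschitz, so it has variance proxy $O(\omega^2)$. Its mean is at most $e^{-\Omega(d)}$. The function $Q$ is $O(v\sqrt d\,\omega^{3/2})$-Lipschitz, so it has variance proxy $O(v^2\omega^4)$. Its mean is $O(v\omega^2)$: use Fact~\ref{fact:trace} for $q\le5$, and note that the remaining terms total $O(vd\omega^6)=O(v\omega^2)$. For contributing pairs $v\omega^2\le|u|\omega+o(1)$, so Cauchy--Schwarz gives
\begin{equation}\label{eq:J}
\E_{W,W'}J^2\le\exp\big(O(1+u^2\omega^2)\big).
\end{equation}

\emph{Small overlaps: $\ell<\theta k$.} We have $\E u=\sigma d/m^2=O(\eps k)$ and $\Var\,u\le\E v=O(\eps k)$. Hence $\omega\E u\to2\sigma$, and in probability $\omega u\to2\sigma$ and $Q\to0$.

Let $N=M-W-W^T$, so that $|N|\lesssim\sqrt d\,\omega$. Conditioning on $N$ or $N'$ and applying concentration shows that $\ip N{M'}$ and $\ip{W+W^T}{N'}$ are $O_P(\omega^{3/2})$. So $\ip M{M'}=2\ip W{W'}+o_P(\omega)$. Since $\ip W{W'}/\omega\Rightarrow\normal(0,1/2)$, we conclude that $\log J\Rightarrow\normal(0,2\sigma^2)$.

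We now check uniform integrability. On small overlaps, $|u-\E u|\le2\theta k$. For $0<t\le2\theta k$, take $\lambda=t\Lambda/(8\theta k)\le\Lambda/4$. The centered summands of $u$ are independent and bounded by $2$, so
$$\log\E e^{\pm\lambda(u-\E u)}\le\lambda^2e^{2\lambda}\Var\,u\lesssim\sqrt\eps\,k\lambda^2=o(\lambda t).$$
Thus $\Pr(|u-\E u|\ge t)\le2\exp(-t^2\Lambda/(9\theta k))$. The bound~\eqref{eq:J} is at most $\exp(C+C(u-\E u)^2\Lambda/k)$, with $C$ independent of $\theta$. Fix $\theta<1/(10C)$. Then $J$, restricted to contributing pairs with small overlap, is bounded in $L^2$. These pairs therefore contribute at most $e^{\sigma^2}+o(1)$.

\emph{Large overlaps: $\ell\ge\theta k$.} By Cauchy--Schwarz and~\eqref{eq:J}, the event $|\ip M{M'}|>\Lambda^2$ contributes at most
$$\exp\big(O(k\Lambda)-\Omega(\Lambda^4/\omega^2)\big)=\exp\big(O(k\Lambda)-\Omega(k\Lambda^3)\big)=o(1).$$
Outside this event, let $R=S\cap S'$, and bound $\one_{\mathcal E_S}\one_{\mathcal E_{S'}}$ by the indicator of $L_R\le e^{(1-\eta)\ell\Lambda}$. Integrate out the samples outside $R$. Since $\sum_{i\notin R}|s_is_i'|\lesssim\eps k$ and $\sum_{i\notin R}(s_is_i')^2\lesssim\eps^2k$, this gives a factor of at most
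$$\exp\big(O(\eps k\Lambda^2+\eps^2kd\omega^2)\big)=e^{o(k)},$$
where we used $\eps d\le k$. Removing the conditioning on $W$ and $W'$ costs a factor of at most $4$. What remains is
$$\E_G\big[L_R^2\,\one\{L_R\le e^{(1-\eta)\ell\Lambda}\}\big]\le e^{(1-\eta)\ell\Lambda}.$$
Given $S$, the overlap equals $\ell$ with probability at most $2^{|S|}\eps^\ell\le4^ke^{-\ell\Lambda}$. The total contribution is at most $e^{O(k)}\sum_{\ell\ge\theta k}e^{-\eta\ell\Lambda}=o(1)$.
\end{proof}

\subsection{The Cap Ensemble}

Two cases remain. In the first, $\rho\gtrsim\sqrt{d/n}$ and $r\to\infty$. In the second, $\rho=o(\sqrt{d/n})$. We describe the first case. For the second, replace $\eps$ by $0$ throughout this subsection and omit everything concerning $B$. This is allowed because an uncontaminated Gaussian is a valid alternative.

Let $p=\lfloor d/2\rfloor$. If $d$ is odd, the last coordinate is an independent standard normal, and we suppress it. Write $x=(y,w)\in\R^p\times\R^p$, $t=\ip yw/(|y||w|)$ and $A=\left(\begin{smallmatrix}0&I\\I&0\end{smallmatrix}\right)$. Let $m=(1-\eta)\sqrt{2\Lambda}$, and let $B$ be $G$ conditioned on $\mathcal C=\{\sqrt p\,t\ge m\}$.

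Under $G$, the density of $t$ is proportional to $(1-t^2)^{(p-3)/2}$. Since $1\ll m^2\lesssim\log d$, we get
$$\alpha:=G(\mathcal C)=e^{-(1+o(1))m^2/2}\ge e^{-(1-\eta)\Lambda},\qquad\sqrt p\,\E_Bt\sim m .$$
By symmetry, $\E_Bxx^T=I+\beta A$ with $\beta=(\E|y|)^2\,\E_Bt/p$. Thus $|b|=\beta\sqrt p\sim m$.

\begin{definition}[Cap Ensemble]
Define $a$ by $((1-\eps)a-\eps\beta)\sqrt p=\sqrt{\sigma d/n}$. Return the image of $(1-\eps)\normal(0,I-aA)+\eps B$ under a uniformly random $O\in SO(2p)$.
\end{definition}

Before the rotation, the density with respect to $G$ is $1+\ip\nu\phi+h$, where
$$h=(1-\eps)\big(f_{-aA}-1+a\ip yw\big)+\eps\big(\one_{\mathcal C}/\alpha-1-\beta\ip yw\big).$$
Each bracket is orthogonal in $L^2(G)$ to the constants and to the entries of $\phi$. We write $Oh$ for $h\circ O^{-1}$.

\begin{lemma}\label{lem:h}
For each fixed $q>0$, $\E_O\exp(qn\ip h{Oh}_G)\le1+o(1)$.
\end{lemma}
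\begin{proof}
Let $U$ be uniform in the subgroup $SO(p)$ that rotates only $w$. Averaging over a group is an orthogonal projection, so for every $j$,
$$\E\ip h{Oh}_G^j=\|\E(Oh)^{\otimes j}\|^2\le\|\E(Uh)^{\otimes j}\|^2=\E\ip h{Uh}_G^j .$$
It therefore suffices to treat $U$.

Expand $h=\sum_jh_j$ with $h_j=c_j(|y|,|w|)P_j(t)$, where $P_j$ is the Gegenbauer polynomial for $S^{p-1}$ with $P_j(1)=1$. Let $N_j$ be the dimension of the space of spherical harmonics of degree $j$. The reproducing kernel of this space is $N_jP_j$. Hence, for $e$ uniform on $S^{p-1}$,
$$\ip h{Uh}_G=\sum_j\|h_j\|_G^2\,\chi_j(U),\qquad\chi_j(U)=\E_eP_j(e^TUe),$$
and $N_j\chi_j(U)$ is the trace of $U$ acting on this space.

Let $s_i=\tr(U^i)$. For $j=1,2,3$ these traces are $s_1$, $\frac12(s_1^2+s_2)-1$ and $\frac16(s_1^3+3s_1s_2+2s_3)-s_1$, and $N_j\asymp p^j$. For $j\ge4$ we use Laplace's formula $P_j(t)=\E(t+i\xi\sqrt{1-t^2})^j$, where $\xi$ is a coordinate of a uniform point of $S^{p-2}$. It gives $|P_j(t)|\le\E(t^2+\xi^2)^2\lesssim t^4+p^{-2}$. By concentration, $\E_e(e^TUe)^4\lesssim(s_1/p)^4+p^{-2}$. As $|s_i|\le p$, we conclude that
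$$\chi_0=1,\qquad\chi_1=s_1/p,\qquad\sup_{j\ge2}|\chi_j|\lesssim(1+s_1^2+|s_2|)/p^2 .$$

We now bound the norms $\|h_j\|_G$. Note that $pa^2\lesssim\eps^2\Lambda+d/n=o(1)$. By Mehler's formula, $f_{-aA}$ is the sum over $l$ of $(-a)^l$ times the projection kernel onto Hermite polynomials of degree $l$ in $p$ variables. That space contains the harmonics of degrees $l,l-2,\dots$ once each. So the components $j=0$ and $j=1$ of the first bracket in $h$ have squared norms $O(a^4)$ and $O(pa^6)$. Its total squared norm is $(1-a^2)^{-p}-1-pa^2=O(p^2a^4)$.

The second bracket has squared norm at most $1/\alpha$ and no component $j=0$. Its component $j=1$ is $\beta t\,(p^2/(\E|y|)^2-|y||w|)$. This has squared norm $O(\beta^2)=O(\Lambda/p)$, because $\E t^2=1/p$, $(\E|y|)^2=p+O(1)$ and $\E(|y||w|-p)^2=O(p)$.

Combining these estimates,
$$n|\ip h{Uh}_G|\lesssim\frac n{p^2}\Big(\frac{\eps^2}\alpha+\eps^2\Lambda+p^2a^4\Big)(1+s_1^2+|s_2|)=o(1)\cdot(1+s_1^2+|s_2|),$$
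since $n\eps^2/D\le e^{-\Lambda}$. Finally, $s_1$ and $s_2$ have means $0$ and $1$ and are $O(\sqrt p)$-Lipschitz. They have variance proxy $O(1)$, and the lemma follows.
\end{proof}

\begin{lemma}\label{lem:Z}
Let $A'=OAO^T$ and $Z=\tr(AA')$. For each fixed $s$, $\E e^{sZ}\to e^{s^2}$.
\end{lemma}
\begin{proof}
Let $Z_2=\tr((AA')^2)\in[-2p,2p]$, and let $\partial_{ij}$ be the derivative along rotations of $A'$ in the $(i,j)$ plane. Since $\tr A'=0$ and $A^2=A'^2=I$, direct computation gives
$$\sum_{i<j}\partial_{ij}^2Z=-4pZ,\qquad\sum_{i<j}(\partial_{ij}Z)^2=2|AA'-A'A|^2=4(2p-Z_2).$$
Integration by parts shows that $g(s)=\E e^{sZ}$ satisfies $g'(s)=2s\,\E[(1-Z_2/(2p))e^{sZ}]$. Hence $g(s)\le e^{2s^2}$. Fact~\ref{fact:trace} then gives $\E Z_2^2\le\E Z^4=O(1)$. So $g'(s)=2sg(s)+O(1/p)$ on bounded intervals, which proves the claim.
\end{proof}

\begin{proposition}\label{prop:cap}
The cap ensemble is hard.
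\end{proposition}
\begin{proof}
We have $\|\Sigma-I\|_F=a\sqrt{2p}\ge\sqrt2(\eps|b|+\sqrt{\sigma d/n})$, which gives (H1). Also $n|\nu|^2/d=\sigma$ and $\eps F(B)\le\eps\sqrt D/\alpha=o(d)$, so Lemma~\ref{lem:clt} gives (H2). For (H3), take $\tilde L=L$. Then
$$\E_GL^2=\E_O\big(1+\ip\nu{O\nu O^T}+\ip h{Oh}_G\big)^n\le\E_O\exp\Big(\frac{\sigma d}{2p}Z+n\ip h{Oh}_G\Big).$$
By H\"older's inequality and Lemmas~\ref{lem:h} and~\ref{lem:Z}, the limit superior is at most $e^{q\sigma^2}$ for every $q>1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Propositions~\ref{prop:tri} and~\ref{prop:cap} supply a hard ensemble in every case, so Lemma~\ref{lem:hard} gives the lower bound. Proposition~\ref{prop:upper} gives the upper bound unless $\rho=o(\sqrt{d/n})$.

In that case $\eps<\sqrt{d/n}$. At the contamination rate $\sqrt{d/n}$, the hypotheses of the theorem still hold and $\rho\gg\sqrt{d/n}$. By continuity, some intermediate rate has $\rho=\eta\sqrt{d/n}$. Raising $\eps$ only enlarges the set of alternatives, so Proposition~\ref{prop:upper} at this rate gives $\gamma^*\le(1+5\eta)(2\sqrt z+\eta)\sqrt{d/n}$. Since $\eta$ was arbitrary, the theorem follows.
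\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Recall that $\rho^2=4\eps^2\Lambda r/\psi(r)$, where $r/\psi(r)$ is strictly decreasing and is asymptotic to $2/r$ as $r\to0$.

In (a) and (b), let $n$ be a constant multiple of the stated value. Then $n/d\to\infty$, $\Lambda\sim\log(1/\eps)$ and $\eps^2\Lambda\lesssim r\lesssim1$. So $\rho^2/(d/n)\sim\eps dr\to\infty$, and $\gamma^*\sim\rho$. At the stated value $\rho\sim\gamma$. At any larger (smaller) constant multiple, $\rho/\gamma$ has a limit below (above) $1$. As $\gamma^*$ is nonincreasing in $n$, the claims follow.

In (c), take $n=d^2\eps^{-2+s}$ for fixed $s\in(0,1)$. Then $r\to\infty$ and $\gamma^*\sim2\eps\sqrt{s\log(1/\eps)}$, so the transition is at $s=c^2$.
\end{proof}

\begin{remark}
As in the main theorem of~\cite{DK21}, the null hypothesis in~\eqref{eq:problem} is uncontaminated. Our lower bounds remain valid if it may be contaminated too, but we do not claim that they are sharp for that problem. For fixed $\gamma\le1$ and a fixed small $\eps$, Corollary~\ref{cor:main} determines the sample complexity for all $d\ge\eps^{-3}$, within a factor that tends to $1$ as $\eps\to0$. The results are information-theoretic, and our tester takes exponential time.
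\end{remark}

\end{document}
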